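# The Exact Depth of Spectrally Bounded ReLU Networks, with Application to Mixed-Frequency Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural forecasters for mixed-frequency data are chains of networks. Their theory controls the errors passed along the chain by bounding the product $M$ of the spectral norms of the weight matrices. This paper determines what that constraint costs in depth. In every fixed dimension and for every fixed $M>1$, the depth at which ReLU networks approximate all 1-Lipschitz maps to accuracy $\varepsilon$ is of exact order $\log^2(1/\varepsilon)$. No width compensates for a smaller depth, and polynomial width suffices at this one. When $M$ grows, the order becomes $\log^2(1/\varepsilon)/\log M$, and for the MaxMin activation it is $\log(1/\varepsilon)$. The construction uses a catalyst, a set of hidden features that is restored exactly after each use. We also find the exact order of the depth for every Hölder smoothness $p\ge 1$, and hence the depth that a stable depth-separable network needs in order to forecast at a polynomial rate.

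## 1 Introduction

A forecast of a quarterly variable from monthly and daily indicators must first bring all series to one time scale. The classical ways of doing so, MIDAS weighting (Ghysels et al., 2004) and stacking (Ghysels, 2016), are linear. Wang, Zhu and Li (2026) replace each alignment step by a deep ReLU network, and call the resulting chain a depth-separable neural network (DSNN). An error made at one stage passes through all later stages, so their analysis assumes that the product of the spectral norms in each network is bounded. The same product underlies margin bounds (Bartlett et al., 2017), spectral normalization (Miyato et al., 2018) and robustness certificates (Anil et al., 2019). In all these uses one needs to know what a network can still approximate once the product is bounded.

Two lines of work bear on this question.

(i) **Unconstrained approximation.** Optimal rates for smooth and compositional functions are known (Schmidt-Hieber, 2020; Kohler and Langer, 2021; Fan et al., 2024), and width can be traded for depth. These constructions do not keep the spectral product bounded. The approximation theory of Wang et al. (2026) is imported from them.

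(ii) **Constrained approximation.** Under $\ell_\infty$ operator norms, ReLU networks lose much of their expressive power (Huster et al., 2018; Jiao et al., 2023; Neumayer et al., 2023). For spectral norms, Anil et al. (2019) left universality open even for sorting activations. Goujon (2026) recently proved that ReLU networks with spectral product at most one are dense in the 1-Lipschitz maps, and Murari et al. (2026) treated other architectures. Among quantitative results, Shi et al. (2026) reach accuracy $\varepsilon$ with bounded width, bounded product and depth of order $\varepsilon^{-d/p}$, for smoothness $p>d/2+1$. With product exactly one, a particular scalar function is known to need ReLU depth of order $1/\varepsilon$ (*Depth Bounds*, 2026, Theorem C.2).

To our knowledge, these results leave three questions open: (a) how many layers suffice for all Lipschitz maps under a fixed bound on the product; (b) how many are necessary when the width is free; and (c) what follows for forecasting. The obstacle in (a) is that a Lipschitz map can be equally active at all $\log(1/\varepsilon)$ relevant scales. A multiscale expansion pays a constant for each scale, so its spectral product diverges.

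This paper makes three contributions. First, we show that depth $O(\log^2(1/\varepsilon))$ suffices for every Lipschitz map, with a spectral product arbitrarily close to the true Lipschitz constant. Second, we prove the matching lower bound for all widths. It comes from an inequality saying that a ReLU layer increases the Sobolev norm of order $1+\delta$ by a factor of only $1+O(\delta^2)$. Third, we extend the answer to all $p\ge1$ and apply it to the DSNN. The guarantees of Wang et al. (2026) fail at bounded depth when $p<3/2$, and we identify the depth at which their rate can be attained.

Section 2 describes the model and the method of construction. Section 3 states the results, and Section 4 discusses them. The proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $x_+=\max(x,0)$, $x_-=(-x)_+$, and $X_J=2^{-J}\mathbb Z^d\cap[0,1]^d$. The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on parameters that are declared fixed.

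## 2 Methodology

### 2.1 Data and Model Settings

The vector $\mathbf x[t]$ collects all observations in the low-frequency period $t\le T$, including the response $\mathbf y[t]$. Each such period contains $Q$ medium-frequency periods, and each of these contains $S$ high-frequency periods. The model of Wang et al. (2026) is

$$\mathbf y[t]=m_0(\mathbf x[t-1],\dots,\mathbf x[t-K])+\boldsymbol\epsilon[t],\qquad m_0=g_3*g_2*g_1,$$

with centered i.i.d. errors that are independent of the past. The symbol $*$ denotes the following procedure. The map $g_1:\mathbb R^S\to\mathbb R^{r_1}$ is applied to each block of each high-frequency series, and its outputs join the medium-frequency series. The map $g_2:\mathbb R^Q\to\mathbb R^{r_2}$ is applied to each block of those, and its outputs join the low-frequency series. Finally, $g_3$ maps $K$ lags of the low-frequency series to the forecast.

All dimensions are fixed. The excess risk of a forecaster $m$ is $\mathcal E(m)=\mathbb E\|m-m_0\|^2$ under the stationary law.

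### 2.2 Spectrally Bounded Networks

A network of depth $L$ with activation $\sigma$ is a map

$$g=\varphi_{L+1}\circ\sigma\circ\varphi_L\circ\cdots\circ\sigma\circ\varphi_1,\qquad \varphi_l(x)=W_lx+b_l.$$

Its **cost** is $\prod_l\|W_l\|$, which bounds its Lipschitz constant. Let $\mathcal G(L,M)$ be the class of ReLU networks of depth $L$, cost at most $M$ and any width. A **stable DSNN** is $g_{3,\rm NN}*g_{2,\rm NN}*g_{1,\rm NN}$ with $g_{j,\rm NN}\in\mathcal G(L_j,M_j)$.

Wang et al. (2026) use $\max(\|W_l\|,\|b_l\|)$ in the product. On a bounded domain, this costs only one layer and a constant factor. Indeed, one can prepend a layer that shifts the input into the positive orthant and scales it by a small $\lambda$, scale the hidden biases accordingly, and divide the last matrix by $\lambda$.

A **folding network** has activation $\sigma(x)=|x|$. The MaxMin activation $(a,b)\mapsto(\max(a,b),\min(a,b))$ becomes $(a,b)\mapsto(a,|b|)$ after an orthogonal change of coordinates. On bounded domains, folding and MaxMin networks therefore compute the same maps at the same depth and cost.

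### 2.3 Networks as Chains of Quadratic Forms

A network of bounded cost is Lipschitz, so it is enough to interpolate the target on a grid. Let $X$ be a finite set and $u:X\to\mathbb R^m$. On the space of $\mu\in\mathbb R^X$ with $\sum_x\mu(x)=0$, define

$$[u](\mu)=\Big\|\sum_x\mu(x)u(x)\Big\|^2=-\frac12\sum_{x,x'}\mu(x)\mu(x')\|u(x)-u(x')\|^2.\tag{2.1}$$

The second equality is classical (Schoenberg, 1938). Every positive semidefinite form on this space is some $[u]$, and $[(u,v)]=[u]+[v]$.

We have $[u]\preceq[v]$ if and only if $u=Wv+b$ with $\|W\|\le1$. To see the forward direction, note that $\sum\mu(x)v(x)\mapsto\sum\mu(x)u(x)$ is a well-defined linear contraction, and extend it by zero.

Write $P\to_n P'$ if there are vector-valued maps $u_1,\dots,u_n$ such that

$$P\succeq[u_1],\quad [|u_1|]\succeq[u_2],\quad\dots,\quad[|u_n|]\succeq P',\tag{2.2}$$

where absolute values are taken entrywise. By homogeneity, $\kappa^2[z]\to_n[u]$ holds exactly when $u=g\circ z$ for a folding network $g$ of depth $n$ and cost at most $\kappa$. We then say that **$u$ is obtained from $z$ at cost $\kappa$ and depth $n$**.

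Chains can be concatenated, and chains of equal length can be added with nonnegative weights. Also $P\to_1P$, because adding a large constant to $u$ makes $|u|=u$.

Suppose now that a form $U\succeq0$ satisfies $[z]+U\to_1[u]+U$. We call $U$ a **catalyst**, by analogy with entanglement catalysis (Jonathan and Plenio, 1999). Then, for every integer $m\ge1$,

$$[z]+U/m\ \to_m\ [u]+U/m,\tag{2.3}$$

since after $i$ layers we can hold $(1-i/m)[z]+(i/m)[u]+U/m$. Only a fraction $1/m$ of the catalyst has to be produced, so its cost is exchanged for depth. Lemma A.4 constructs a catalyst for any linear map that is a strict contraction on the data, even when its norm on the ambient space is large.

## 3 Theoretical Properties

Proposition 1 gives the construction and Proposition 2 gives the obstruction. Together they yield the main result, Theorem 1. Theorems 2 and 3 treat smoother targets and forecasting.

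**Definition 1 (Target classes).** Let $\mathrm{Lip}_{d,k}$ be the class of maps $[0,1]^d\to\mathbb R^k$ that are 1-Lipschitz for the Euclidean norms. For $p=r+a$ with $r\in\mathbb N_0$ and $0<a\le1$, let $\mathcal C_d^p$ be the class of real functions on $\mathbb R^d$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $a$-Hölder with constant one.

**Definition 2 (Required depth).** Let $L(\mathcal F,\varepsilon,M)$ be the least $L\ge1$ such that every $f\in\mathcal F$ is within $\varepsilon$ of some $g\in\mathcal G(L,M)$, uniformly on $[0,1]^d$.

**Proposition 1 (Interpolation at nearly the Lipschitz constant).** *Fix $d$, $k$ and $\eta>0$. For every $J\ge1$ and $f\in\mathrm{Lip}_{d,k}$, some folding network of depth at most $CJ$ and cost at most $1+\eta$ equals $f$ on $X_J$. For every integer $m\ge2$, so does some ReLU network of depth at most $CmJ$ and cost at most $(1+\eta)e^{CJ/m}$. Both networks have width at most $|X_J|^2$.*

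The next result limits the oscillation that a network can produce. Oscillating targets are a standard tool for depth separation (Telgarsky, 2016), but the usual count of linear pieces says nothing when the width is free.

**Proposition 2 (Frequency bound).** *Let $g:[0,1]\to\mathbb R$ be a ReLU network of depth $L$, cost at most $M$ and any width. For all integers $N\ge1$ and all $0<\delta\le1/24$,*

$$\Big|\int_0^1g(x)\cos(\pi Nx)\,dx\Big|\le M\,e^{144L\delta^2}\,N^{-1-\delta}.\tag{3.1}$$

*For $1<\beta<3/2$, the left side is also at most $MC_\beta^{L+1}N^{-\beta}$, where $C_\beta>1$ depends only on $\beta$. This second bound holds for folding networks as well.*

**Theorem 1 (Exact depth for Lipschitz maps).** *Fix $d$, $k$ and $0<\eta<1/2$. For all sufficiently small $\varepsilon$, uniformly over $1+\eta\le M\le\varepsilon^{-1/2+\eta}$,*

$$L(\mathrm{Lip}_{d,k},\varepsilon,M)\asymp\frac{\log^2(1/\varepsilon)}{\log M}.$$

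*The upper bound is attained with width $O((M/\varepsilon)^{2d})$. For folding or MaxMin networks, the required depth is of order $\log(1/\varepsilon)$ throughout this range.*

At $M=1$, a single function can already require depth of order $1/\varepsilon$. Theorem 1 shows that any fixed slack in the norm reduces the depth to $\log^2(1/\varepsilon)$ for the whole class. It also measures the disadvantage of ReLU that Anil et al. (2019) observed. At a fixed cost above one, ReLU needs the square of the MaxMin depth, up to constants.

For smoother targets, define

$$\ell_p(x)=\begin{cases}\log^2x,&p=1,\\ \log x,&1<p<3/2,\\ 1,&p\ge3/2.\end{cases}$$

**Theorem 2 (Exact depth for Hölder functions).** *For each $p\ge1$ and $d$ there is $M_0$ such that, for every fixed $M\ge M_0$,*

$$L(\mathcal C_d^p,\varepsilon,M)\asymp\ell_p(1/\varepsilon)\qquad\text{as }\varepsilon\to0.$$

The number $3/2$ is inherited from the theorem of Bourdaud and Meyer (1991) on the absolute value in Sobolev spaces. The endpoint $p=3/2$ belongs to the bounded-depth regime because a few additional layers gain logarithmic factors in the cost; see Lemma A.3(ii).

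**Remark 1.** The exponent $1/2$ in Theorem 1 cannot be increased. After subtracting a constant, a 1-Lipschitz function on the cube is within $\varepsilon/2$ of a mollification lying in $C\varepsilon^{-1/2}\mathcal C_d^{3/2}$. By Theorem 2, bounded depth suffices once $M\ge C\varepsilon^{-1/2}$.

We now return to forecasting.

**Assumption 1 (Hierarchical composition).** Fix $B>0$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N_+$. Each coordinate of each $g_j$ is computed by a tree of fixed height. Its leaves are input coordinates, and each node is a function in $B\,\mathcal C^p_{\tilde d}$ for some $(p,\tilde d)\in\mathcal P$.

Let $\mathcal F_*$ be the resulting class of functions $m_0$, and put $p_0=\min_{\mathcal P}p$ and $\gamma^*=\min_{\mathcal P}p/\tilde d$. This is the class of Wang et al. (2026), with bounds on the lower derivatives added.

**Assumption 2 (Boundedness and weak dependence).** The process $\mathbf x[t]$ is stationary, and $\|\mathbf x[t]\|$ and $\theta_{\infty,T}$ are bounded by fixed constants. Here $\theta_{\infty,T}$ is the supremum of $\|\mathbb E[h\mid\mathbf x[t],t\le0]-\mathbb Eh\|_{L^\infty}$ over functions $h$ of $T$ observations at positive times that are 1-Lipschitz in each observation.

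**Theorem 3 (Depth needed for forecasting).** *Suppose that Assumptions 1 and 2 hold, and fix $M_1,M_2,M_3$.*

*(i) There are constants $M_0$ and $C$ such that the following holds when $M_j\ge M_0$ and $L_j\ge C\ell_{p_0}(T)$. For every estimator $\tilde m$ with values in $\mathcal F_*$, there is an estimator $\hat m$ with values in the stable DSNNs such that*

$$\mathcal E(\hat m)\le2\,\mathcal E(\tilde m)+8T^{-2}.$$

*In particular, some such $\hat m$ satisfies $\mathbb E\,\mathcal E(\hat m)\lesssim T^{-2\gamma^*/(4\gamma^*+1)}$.*

*(ii) Let all observations of the predictors be independent and uniform on $[0,1]$, and independent of the errors. Suppose that an estimator with values in the stable DSNNs, of any widths, satisfies $\sup_{m_0\in\mathcal F_*}\mathbb E\,\mathcal E(\hat m)\le T^{-a}$ for a fixed $a>0$. Then $L_1+L_2+L_3\gtrsim\ell_{p_0}(T)$ for large $T$.*

Proposition 1 and Theorem 1 of Wang et al. (2026) allow the depths to stay bounded while the widths grow. By part (ii), they cannot hold in that form when the $M_j$ are fixed and $p_0<3/2$. The gap is in their Lemma A.1, which applies an unconstrained approximation theorem to a constrained class. Part (i) shows that at depth $\ell_{p_0}(T)$ the constraint costs only a constant factor relative to any $\mathcal F_*$-valued estimator. The displayed exponent is the one they state, and we do not claim that it is minimax.

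## 4 Conclusion and Discussion

When the spectral product is bounded, width cannot replace depth. Lipschitz targets need depth of order $\log^2(1/\varepsilon)$, and this depth suffices with an almost exact Lipschitz certificate. One logarithm counts the scales that must be created. The other is the number of ReLU layers that each scale needs in order to keep the total loss of norm bounded.

Three problems remain. First, the exact depth at $M=1$ is not determined here. Second, our constants grow at least exponentially with the dimension, and our widths are polynomial but not optimized. Third, the estimator in Theorem 3(i) is selected from a finite set of networks. We make no claim about least squares over all wide networks, or about training by gradient descent.

## Appendix

For $z\in[0,1]^n$, $j\ge0$ and $s\in\{0,\dots,2^j\}^n$, define the hat functions

$$\phi_{j,s}(z)=\prod_{i=1}^n(1-|2^jz_i-s_i|)_+,\qquad\Phi_j=(\phi_{j,s})_s.$$

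We have $\phi_{j,s}(z)>0$ exactly when $\|2^jz-s\|_\infty<1$. Moreover,

$$\sum_s\phi_{j,s}=1,\qquad\sum_ss\,\phi_{j,s}(z)=2^jz,\qquad\phi_{j-1,t}=\sum_s\phi_{j-1,t}(2^{-j}s)\,\phi_{j,s}.\tag{A.1}$$

For $x\in[0,1]$ and $0\le k<2^j$, define the ramps $\vartheta_{j,k}(x)=\min\{(x-k2^{-j})_+,2^{-j}\}$, and put $\Theta_j=(\vartheta_{j,k})_k$. Thus $\Theta_0(x)=x$.

### A.1 Proofs of Main Results

#### A.1.1 Proof of Proposition 1

Let $\Lambda(J)$ be the least depth at which every $f\in\mathrm{Lip}_{d,1}$ is obtained from $x$ on $X_J$ at cost $2$. It is nondecreasing in $J$. On $X_2$, the function $f-f(0)$ is a linear function of $\Phi_2$ of norm at most $C$. Lemmas A.3 and A.5 therefore give $\Lambda(2)\le C$. We show that

$$\Lambda(2J-1)\le\Lambda(J)+CJ\qquad(J\ge2).\tag{A.2}$$

Extend $f$ to a 1-Lipschitz function on $\mathbb R^d$, and put $h=2^{-J}$. Let $g$ be a folding network of cost at most $2$ and depth $\Lambda(J)$ that equals $f$ on $X_J$. The residual $e=f-g$ is 3-Lipschitz on $\mathbb R^d$ and vanishes on $X_J$.

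For $s\in\{0,\dots,2^J\}^d$, the function $e_s(y)=e(hs+hy)/h$ is 3-Lipschitz and vanishes at $0$. After rescaling, the definition of $\Lambda(J)$ gives a folding network $g_s$ of cost at most $6$ and depth $\Lambda(J)$ that equals $e_s$ on the grid

$$Y=2^{1-J}\mathbb Z^d\cap[-1,1]^d.$$

In particular, $g_s(0)=0$.

Define local coordinates

$$y_s(x)=\sum_{t:\|t-s\|_\infty\le1}(t-s)\,\phi_{J,t}(x)\in[-1,1]^d.$$

The linear map $\Phi_J\mapsto(y_s)_s$ has norm at most $C$, because each row and column has at most $d3^d$ nonzero entries, all equal to $\pm1$. For each $x$, at most $4^d$ of the $y_s(x)$ are nonzero. Hence $v(x)=(g_s(y_s(x)))_s$ satisfies $\|v(x)\|_1\le6\sqrt d\,4^d$.

Let $x\in X_{2J-1}$. If $\phi_{J,s}(x)>0$, then (A.1) gives $y_s(x)=2^Jx-s\in Y$, so $hg_s(y_s(x))=e(x)$. Averaging over $s$ yields

$$f(x)=g(x)+h\,\langle\Phi_J(x),v(x)\rangle\qquad(x\in X_{2J-1}).$$

By Lemma A.3, $\Phi_J$ is obtained at cost $C/h$ and depth $J+d$. The networks $g_s$ act on separate inputs, so $v$ is obtained at cost $C/h$ and depth $J+d+\Lambda(J)$. By Lemmas A.1(i) and A.2, $f$ is obtained on $X_{2J-1}$ at depth $\Lambda(J)+J+d+1$, and at a cost that depends only on $d$. Lemma A.5 brings the cost back to $2$ with $CJ$ further layers. This proves (A.2).

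Iterating (A.2) along $J=2^i+1$ gives $\Lambda(J)\le CJ$ for all $J\ge1$. A map $f\in\mathrm{Lip}_{d,k}$ is then obtained coordinatewise at cost $2\sqrt k$ and depth $CJ$, and Lemma A.5 reduces the cost to $1+\eta$. The claims about ReLU networks and width follow from Lemma A.1(ii) and (iii). ∎

#### A.1.2 Proof of Proposition 2

For a continuous, piecewise linear, 1-periodic map $u$ with values in a Euclidean space, put

$$|u|_\beta^2=\sum_{k\ne0}|k|^{2\beta}\|\hat u(k)\|^2,$$

where $\hat u(k)$ are the Fourier coefficients. This is finite for $\beta<3/2$. It is additive over coordinates, and $|Wu+b|_\beta\le\|W\|\,|u|_\beta$.

Let $\tau(x)=2\,\mathrm{dist}(x,\mathbb Z)$ and $v=g\circ\tau$. Applying Lemma A.6 to each neuron, layer by layer, gives

$$|v|_\beta\le M\,\Gamma^L\,|\tau|_\beta,$$

where $\Gamma$ is the constant in the relevant part of that lemma. Since $|\hat\tau(k)|\le2/(\pi k)^2$, we have $|\tau|_\beta\le1$ for $\beta\le25/24$. Finally,

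$$\Big|\int_0^1g(x)\cos(\pi Nx)\,dx\Big|=|\hat v(N)|\le N^{-\beta}|v|_\beta.$$

Both bounds follow. ∎

#### A.1.3 Proof of Theorem 1

*Upper bound.* Let $J$ be the least integer with $(M+1)\sqrt d\,2^{-J}\le\varepsilon$. Then $J\asymp\log(1/\varepsilon)\gtrsim\log M$. A network of cost at most $M$ that equals $f$ on $X_J$ is within $\varepsilon$ of $f$ on the cube.

Apply Proposition 1 with $\sqrt{1+\eta}$ in place of $1+\eta$. This settles the folding case. For ReLU, take $m=2+\lceil2CJ/\log M\rceil$. The cost is at most $\sqrt{1+\eta}\sqrt M\le M$, and the depth is $O(J^2/\log M)$.

*Lower bound.* Fix $p\ge1$ and $c_0>0$, and put

$$N=\lfloor(c_0/(4\varepsilon))^{1/p}\rfloor,\qquad f_N(x)=c_0N^{-p}\cos(\pi Nx).$$

Suppose that a network $g$ of depth $L$ and cost at most $M$ satisfies $\|g-f_N\|_{L^2[0,1]}\le\varepsilon$. The integral in (3.1) is then at least $c_0N^{-p}/2-\varepsilon\ge c_0N^{-p}/4$. For either activation, Proposition 2 gives

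$$(L+1)\log C_\beta\ge(\beta-p)\log N-\log(4M/c_0)\qquad(1<\beta<3/2).\tag{A.3}$$

For ReLU and $p=1$, it also gives

$$144L\delta^2\ge\delta\log N-\log(4M/c_0)\qquad(0<\delta\le1/24).\tag{A.4}$$

Take $p=1$ and $c_0=1/\pi$, so that $x\mapsto(f_N(x_1),0,\dots,0)$ belongs to $\mathrm{Lip}_{d,k}$. Restricting an approximating network to the first axis and the first output does not increase its cost. With $\beta=(3-\eta)/2$, inequality (A.3) gives $L\gtrsim\log(1/\varepsilon)$. This settles the folding case.

For ReLU, put $\delta=2\log(4\pi M)/\log N$. If $\delta\le1/24$, then (A.4) gives

$$L\ge\frac{\log^2N}{576\log(4\pi M)}.$$

Otherwise $\log N<48\log(4\pi M)$, and $L\gtrsim\log(1/\varepsilon)$ implies the same bound up to a constant. Since $M\ge1+\eta$, we have $\log(4\pi M)\lesssim\log M$. ∎

#### A.1.4 Proof of Theorem 2

*Lower bounds.* For small $c_0=c_0(p)$, the function $f_N(x_1)$ lies in $\mathcal C_d^p$ for all $N$. For $p=1$, use (A.4) as above. For $1<p<3/2$, use (A.3) with $p<\beta<3/2$. For $p\ge3/2$ there is nothing to prove.

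*Upper bounds.* The case $p=1$ follows from Theorem 1. For $p>3/2$, the class $\mathcal C_d^p$ lies in a fixed multiple of $\mathcal C_d^{3/2}$. We may therefore assume $1<p\le3/2$.

Put $I_jf=\sum_sf(2^{-j}s)\phi_{j,s}$ and $I_{-1}f=0$. Taylor's formula and (A.1) give $|f-I_jf|\le C2^{-jp}$ on the cube. They also give $I_jf-I_{j-1}f=\langle a_j,\Phi_j\rangle$ with $\|a_j\|_\infty\le C2^{-jp}$. On $X_J$,

$$f=\sum_{j=0}^J\langle a_j,\Phi_j\rangle.$$

Define a matrix $B_j$ by $(B_jv)_s=2^{jp}a_{j,s}\sum_{\|t-s\|_\infty\le1}v_t$. Then $\|B_j\|\le C$ and $\|B_j\Phi_j\|_1\le C$. For $v=\Phi_j$, the inner sum equals one whenever $\phi_{j,s}>0$. Hence

$$\langle a_j,\Phi_j\rangle=2^{-jp}\langle\Phi_j,B_j\Phi_j\rangle.$$

Suppose that ReLU networks of depth $L'$ compute $\Theta_j$ on the one-dimensional grid at cost $\kappa_j$, for all $j\le J$. By Lemmas A.1–A.3, a ReLU network of depth $L'+C$ then computes $f$ on $X_J$ at cost

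$$C\sum_{j=0}^J2^{-j(p-1)}\kappa_j.\tag{A.5}$$

If $p<3/2$, fix $m\ge2$ with $e^{2/m}\le2^{(p-1)/2}$. Lemmas A.3(i) and A.1(ii) allow $L'=2mJ$ and $\kappa_j=2^{j(p-1)/2}$. If $p=3/2$, Lemmas A.3(ii) and A.1(ii) allow $L'=48$ and $\kappa_j=C2^{j/2}(j+1)^{-3/2}$.

In both cases (A.5) is at most a constant $M_0$ that does not depend on $J$. Taking $J\asymp\log(1/\varepsilon)$ completes the proof. ∎

#### A.1.5 Proof of Theorem 3

*(i)* The arguments of all nodes lie in a fixed cube, and each node lies in a fixed multiple of $\mathcal C^{p_0}_{\tilde d}$. By Theorem 2, approximate each node within $\varepsilon\le1$ on that cube enlarged by one. Pad the networks with identity layers, place those of the same level side by side with block-diagonal matrices, and compose the levels.

The number of nodes is bounded. Each stage therefore has cost $O(1)$ and depth $O(\ell_{p_0}(1/\varepsilon))$. The true nodes are uniformly Lipschitz, so induction over levels and stages bounds the total error by $C\varepsilon$. With $\varepsilon=1/(CT)$, every member of $\mathcal F_*$ is uniformly within $1/T$ of a stable DSNN.

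On a cube, $\mathcal C^p_{\tilde d}$ has uniform $\varepsilon$-entropy $O(\varepsilon^{-\tilde d/p})$ (Kolmogorov and Tikhomirov, 1959). The same induction gives a uniform $\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal F_*$ with $\log|\mathcal N_\varepsilon|\lesssim\varepsilon^{-1/\gamma^*}$. Consequently, finitely many stable DSNNs form a $2/T$-net of $\mathcal F_*$. Let $\hat m$ be the one nearest to $\tilde m$. This gives the first claim.

For the rate, let $\tilde m$ minimize the empirical squared error over $\mathcal N_\varepsilon$. We use the inequality of Rio (2000), as stated in Lemma 1 of Alquier et al. (2013). If $h(\mathbf x[1],\dots,\mathbf x[T])$ is 1-Lipschitz in each observation and $\|\mathbf x[t]\|\le U_x$, then

$$\mathbb E\,e^{\lambda(\mathbb Eh-h)}\le e^{\lambda^2T(\theta_{\infty,T}+U_x)^2/2}\qquad(\lambda>0).$$

For each $m\in\mathcal F_*$, both the summed loss and its negative are such functions after division by a constant. The sub-Gaussian maximal inequality over $\mathcal N_\varepsilon$ gives

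$$\mathbb E\,\mathcal E(\tilde m)\le\varepsilon^2+C\big(\varepsilon^{-1/\gamma^*}/T\big)^{1/2}.$$

Take $\varepsilon=T^{-\gamma^*/(4\gamma^*+1)}$.

*(ii)* We may assume $p_0<3/2$. Let $\xi$ be the first observation of the first high-frequency series in period $t-1$. Define $f_N$ as in Section A.1.3, with $p=p_0$ and $\varepsilon=T^{-a/2}$.

For a small constant $c_0$, the function $m_0=(f_N(\xi),0,\dots,0)$ belongs to $\mathcal F_*$. Indeed, put a multiple of $f_N$ at a bottom node of $g_1$. Along a path from that node to the output, use a small multiple of a fixed smooth, compactly supported function that equals the identity on $[-1,1]$. The resulting process is bounded and 1-dependent, so Assumption 2 holds.

Some stable DSNN has excess risk at most $\varepsilon^2$ for this $m_0$. The variable $\xi$ is uniform and independent of the other arguments of the forecaster. For some value of those arguments, the first output is therefore within $\varepsilon$ of $f_N$ in $L^2[0,1]$, as a function of $\xi$.

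That function consists of one copy of $g_{1,\rm NN}$, parallel copies of $g_{2,\rm NN}$, and $g_{3,\rm NN}$. It is a ReLU network of depth $L_1+L_2+L_3$ and cost at most $M_1M_2M_3$. Now apply (A.4) if $p_0=1$, and (A.3) if $1<p_0<3/2$. ∎

### A.2 Auxiliary Lemmas

In Lemmas A.1–A.5, all maps are defined on a finite set $X$.

**Lemma A.1 (Basic rules).**

*(i) Costs multiply and depths add under composition. Suppose that each $u_i$ is obtained from $z_i$ at cost $\kappa_i$ and depth at most $n$. Then $(u_i)_i$ is obtained from $(z_i)_i$ at cost $\max_i\kappa_i$ and depth $n$. If all $z_i$ equal $z$, then $(u_i)_i$ is obtained from $z$ at cost $(\sum\kappa_i^2)^{1/2}$, and $\sum u_i$ at cost $\sum\kappa_i$. The same rules hold for ReLU networks.*

*(ii) For every integer $m\ge2$, a folding network of depth $n$ and cost $\kappa$ agrees on $X$ with a ReLU network of depth $2mn$ and cost at most $\kappa e^{2n/m}$.*

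*(iii) For either activation, the width can be reduced to $|X|^2$ without changing the depth or the values on $X$, and without increasing the cost.*

*Proof.* (i) Concatenate or add the chains (2.2). For the sum, use $[\sum u_i]\preceq(\sum\kappa_i)\sum[u_i]/\kappa_i$. Section 2.3 applies equally with $u_+$ in place of $|u|$.

(ii) It suffices to compute $|u|$ for scalar $u$. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $\omega=\pi/(2m)$, and start from

$$u\,e(0)=u_+e(0)+u_-e(\pi).$$

Projection onto a half-plane through the origin is a ReLU layer of cost one. It keeps the tangential coordinate and takes the positive part of the inward normal coordinate.

For $i=1,\dots,m$, project onto the half-plane of angles $[-i\omega,\pi-i\omega]$. This fixes $e(0)$ and sends $e(\pi-(i-1)\omega)$ to $(\cos\omega)\,e(\pi-i\omega)$. Next, for $i=1,\dots,m$, project onto $[i\omega,\pi+i\omega]$. This fixes $e(\pi/2)$ and sends $e((i-1)\omega)$ to $(\cos\omega)\,e(i\omega)$.

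Since $u_+u_-=0$, the result is $(\cos\omega)^m|u|\,e(\pi/2)$. Finally, $(\cos\omega)^m\ge e^{-2/m}$.

(iii) In a chain, a layer $u=(u^i)_i$ enters only through the pair $\sum_i([u^i],[\sigma(u^i)])$. Such pairs lie in a space of dimension less than $|X|^2$. By Carathéodory's theorem, the sum is a combination of at most $|X|^2$ of its terms, with weights $\lambda_i\ge0$. Replace the layer by the corresponding neurons $\sqrt{\lambda_i}\,u^i$. ∎

ReLU simulations with error inversely proportional to the depth appear in *Depth Bounds* (2026); see also Goujon (2026). Part (ii) is the exact multiplicative form that we need.

**Lemma A.2 (Products).** *Let $u,v:X\to\mathbb R^n$ satisfy $\|u(x)\|_1\le1$ and $\|v(x)\|_1\le1$. Then $u\otimes v$ and $\langle u,v\rangle$ are each obtained from $(u,v)$ at cost $2$ and depth $1$, for every $n$.*

*Proof.* Let $a:X\to[-1,1]$. Interpolate the square function linearly at $\pm1$ and at the values of $a$. This gives

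$$a^2=c+\alpha a+\sum_i\lambda_i|a-b_i|,\qquad\lambda_i\ge0.$$

The extreme slopes $\alpha\pm\sum\lambda_i$ lie in $[-2,2]$, so $|\alpha|+\sum\lambda_i\le2$. Thus $a^2$ has cost $2$. For $|a|,|b|\le1$, the product $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$ has cost $2^{-1/2}\cdot2\cdot2^{1/2}=2$.

Pad the vectors so that $n$ is a power of two, and let $H$ be a Hadamard matrix, with entries $\pm1$ and $H^\top H=nI$. All entries of $Hu$ and $Hv$ lie in $[-1,1]$. The linear map $(u,v)\mapsto((Hu)_i,(Hv)_j)_{i,j}$ has norm $n$. Multiply the pairs in parallel, and then apply $(H\otimes H)^{-1}$, which has norm $1/n$. The result is $u\otimes v$.

For the inner product, use $\langle u,v\rangle=n^{-1}\sum_i(Hu)_i(Hv)_i$. The two linear maps now have norms $\sqrt n$ and $1/\sqrt n$. ∎

**Lemma A.3 (Ramps and hats).**

*(i) On any finite subset of $[0,1]$, the vector $\Theta_j$ is obtained from $x$ at cost $1$ and depth $j$.*

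*(ii) On $2^{-J}\mathbb Z\cap[0,1]$ and for $j\le J$, it is obtained at cost $C2^{j/2}(j+1)^{-3/2}$ and depth $12$.*

*(iii) The vector $\Phi_j(z)$ is obtained from $(\Theta_j(z_i))_{i\le n}$ at cost $2^{j+n}$ and depth $n$.*

*Proof.* (i) We have $[u]\to_1\frac12[u]+\frac12[|u|]=[u_+]+[u_-]$. For $u=\vartheta_{j,k}-2^{-j-1}$, the two parts are $\vartheta_{j+1,2k+1}$ and $2^{-j-1}-\vartheta_{j+1,2k}$. Summing over $k$ gives $[\Theta_j]\to_1[\Theta_{j+1}]$.

(ii) For $0\le l\le J$, $h=2^{-l}$ and $0\le k<2^l$, put

$$\psi_{l,k}=h^{-1/2}\big(\mathbf 1_{[(k-1)h,kh)}-\mathbf 1_{[(k+1)h,(k+2)h)}\big),\qquad G_{l,k}(x)=\int_{-1}^2\psi_{l,k}(b)(x-b)_+\,db.$$

For $l'\ge l$, we have $|\langle\psi_{l,k},\psi_{l',k'}\rangle|\le2\cdot2^{-(l'-l)/2}$. Since $\psi_{l',k'}$ has mean zero, this inner product vanishes unless the convex hull of its support contains a jump of $\psi_{l,k}$. Each function is therefore non-orthogonal to only $O(1)$ functions at each level. The Gram matrix has bounded absolute row sums, and hence bounded norm.

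For grid points $x$, the midpoint rule with step $2^{-J}$ evaluates $G_{l,k}(x)$ exactly. So $(G_{l,k})_{l,k}$ is a linear image of $(2^{-J/2}(x-b)_+)_b$, where $b$ runs over the midpoints. The linear map has bounded norm by the Gram bound, and the latter vector has cost $\sqrt3$ and depth $1$.

Each $G_{l,k}$ is nondecreasing and has slope $h^{1/2}$ on $[kh,(k+1)h]$. Clipping it to its range on that interval gives $h^{1/2}\vartheta_{l,k}$ plus a constant. Clipping has cost $1$ and depth $2$. Hence

$$C[x]\to_3\sum_{l=0}^J2^{-l}[\Theta_l].$$

Applying this to each rescaled coordinate of $\Theta_i$ gives $C[\Theta_i]\to_3\sum_{l=0}^{J-i}2^{-l}[\Theta_{i+l}]$. After four rounds,

$$C^4[x]\to_{12}\sum_{j=0}^J\binom{j+3}3\,2^{-j}[\Theta_j].$$

Keep only the $j$th term.

(iii) In one dimension, $\phi_{j,s}=2^j(\vartheta_{j,s-1}-\vartheta_{j,s})$, with $\vartheta_{j,-1}=2^{-j}$ and $\vartheta_{j,2^j}=0$. This affine map has norm at most $2^{j+1}$. Now apply Lemma A.2 a total of $n-1$ times. ∎

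The next lemma is the main step. It splits the pairs of points into well-separated blocks, in the manner of Callahan and Kosaraju (1995).

**Lemma A.4 (Existence of a cheap catalyst).** *Let $Z\subset[0,1]^n$ be finite, with $\|z-z'\|_\infty\ge2^{-J}$ for distinct points, where $J\ge1$. Let $R\ge1$ and $0<\delta<1$. Suppose that a matrix $A$ satisfies $\|A\|\le R$ and*

$$\|A(z-z')\|^2\le(1-\delta)\|z-z'\|^2\qquad(z,z'\in Z).$$

*Then $Az$ is obtained from $z$ on $Z$ at cost $\sqrt{1+\delta}$ and depth $CJ$, where $C=C(n,R,\delta)$.*

*Proof.* Put $q(v,v')=\langle v,v'\rangle-\langle Av,Av'\rangle$, so that $|q(v,v')|\le R^2\|v\|\|v'\|$. Put $G(z,z')=q(z-z',z-z')$, and let $r=1+\lceil8R^2\sqrt n/\delta\rceil$.

*Step 1: a partition of unity on pairs.* Define

$$P_j(z,z')=\sum_{\|s-s'\|_\infty\le r}\phi_{j,s}(z)\phi_{j,s'}(z')\in[0,1].$$

Then $P_0=1$. With $J'=J+\lceil\log_2(r+2)\rceil$, we have $P_{J'}(z,z')=0$ for distinct $z,z'\in Z$. By (A.1),

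$$(P_{j-1}-P_j)(z,z')=\sum_{s,s'}\pi_j(s,s')\,\phi_{j,s}(z)\phi_{j,s'}(z'),$$

where

$$\pi_j(s,s')=P_{j-1}(2^{-j}s,2^{-j}s')-\mathbf 1\{\|s-s'\|_\infty\le r\}.$$

If $\phi_{j-1,t}(2^{-j}s)>0$, then $\|2t-s\|_\infty\le1$. So the first term of $\pi_j$ equals one when $\|s-s'\|_\infty\le r$, and zero when $\|s-s'\|_\infty>2r+2$. Thus $0\le\pi_j\le1$, and $\pi_j$ vanishes unless $r<\|s-s'\|_\infty\le2r+2$.

*Step 2: a nonnegative factorization of $G$.* By (A.1) and bilinearity, for every $j$,

$$G(z,z')=4^{-j}\sum_{t_1,t_2,t_1',t_2'}q(t_1-t_1',t_2-t_2')\,\phi_{j,t_1}(z)\phi_{j,t_2}(z)\,\phi_{j,t_1'}(z')\phi_{j,t_2'}(z').$$

Since $G$ vanishes on the diagonal, $G=\sum_{j=1}^{J'}(P_{j-1}-P_j)G$ on $Z\times Z$. For $\alpha=(s,t_1,t_2)$, put

$$a_{j,\alpha}=2^{-j}\phi_{j,s}\phi_{j,t_1}\phi_{j,t_2}\ge0,$$

and discard every $\alpha$ for which this function vanishes on $Z$. Then

$$G(z,z')=\sum_{j=1}^{J'}\sum_{\alpha,\alpha'}c_j(\alpha,\alpha')\,a_{j,\alpha}(z)\,a_{j,\alpha'}(z'),\tag{A.6}$$

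with symmetric coefficients $c_j(\alpha,\alpha')=\pi_j(s,s')\,q(t_1-t_1',t_2-t_2')$.

Suppose that $\pi_j(s,s')>0$. Take any $z,z'\in Z$ with $a_{j,\alpha}(z)a_{j,\alpha'}(z')>0$, and put $v=2^j(z-z')$. Then

$$\|v\|\ge\|s-s'\|_\infty-2\ge r-1>0.$$

In particular $z\ne z'$, so $a_{j,\alpha}$ and $a_{j,\alpha'}$ have disjoint supports in $Z$. Each $t_i-t_i'$ is within $2\sqrt n$ of $v$. The hypothesis on $A$ and the choice of $r$ now give

$$q(t_1-t_1',t_2-t_2')\ge\delta\|v\|^2-R^2\big(4\sqrt n\,\|v\|+4n\big)\ge0.$$

So all the $c_j$ are nonnegative.

For retained indices we have $\|t_i-s\|_\infty\le1$. It follows that $c_j\le R^2n(2r+4)^2$, and that each $\alpha$ has at most $(4r+5)^n9^n$ partners $\alpha'$ with $c_j\neq0$. Hence

$$\sum_{\alpha'}c_j(\alpha,\alpha')\le C.\tag{A.7}$$

*Step 3: the catalyst.* Define

$$U=\frac18\sum_{j,\alpha,\alpha'}c_j(\alpha,\alpha')\,[a_{j,\alpha}-a_{j,\alpha'}],\qquad V=\frac18\sum_{j,\alpha,\alpha'}c_j(\alpha,\alpha')\,[a_{j,\alpha}+a_{j,\alpha'}].$$

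Nonnegative functions with disjoint supports satisfy $|a-a'|=a+a'$. Therefore $U\to_1V$. By (A.6) and (2.1),

$$(U-V)(\mu)=-\frac12\sum_{z,z'}\mu(z)\mu(z')\,G(z,z')=[z](\mu)-[Az](\mu).$$

It follows that

$$[z]+U\ \to_1\ [z]+V=[Az]+U.$$

*Step 4: producing the catalyst.* The functions $a_{j,\alpha}$ are entries of $2^{-j}\Phi_j^{\otimes3}$. By (A.7) and $[a-a']\preceq2[a]+2[a']$,

$$U\preceq C\sum_{j=1}^{J'}\big[2^{-j}\Phi_j^{\otimes3}\big].$$

By Lemmas A.2 and A.3, each $2^{-j}\Phi_j^{\otimes3}$ is obtained from $z$ at cost $C$ and depth $J'+n+2$. Thus $C_1J[z]\to_{J'+n+2}U$ for some $C_1=C_1(n,R,\delta)$. Take $m=\lceil C_1J/\delta\rceil$. Using (2.3),

$$(1+\delta)[z]\ \to_{J'+n+2}\ [z]+U/m\ \to_m\ [Az].$$

The total depth is at most $CJ$. ∎

**Lemma A.5 (Cost reduction).** *Suppose that a 1-Lipschitz map $f:X_J\to\mathbb R^k$ is obtained from $x$ at cost $\kappa$ and depth $L$. Then, for every $\eta>0$, it is obtained at cost $1+\eta$ and depth $L+CJ$, where $C=C(d,k,\kappa,\eta)$.*

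*Proof.* We may assume $f(0)=0$ and $\kappa\ge2\sqrt d$. For $0<\delta<1$, put $\lambda=\delta/\kappa$ and

$$z(x)=\big(x,\ \lambda f(x)+\tfrac12\mathbf 1\big)\in[0,1]^{d+k}.$$

The points $z(x)$ are $2^{-J}$-separated, and $z$ is obtained at cost $\sqrt{1+\delta^2}$ and depth $L$.

Let $A(x,y)=\sqrt{1-\delta}\,y/\lambda$. Since $f$ is 1-Lipschitz, Lemma A.4 applies with $R=1/\lambda$. Up to an additive constant, $Az=\sqrt{1-\delta}\,f$. Hence $f$ is obtained at depth $L+CJ$ and cost

$$\sqrt{(1+\delta^2)(1+\delta)/(1-\delta)}.$$

This is at most $1+\eta$ for small $\delta$. ∎

For the last lemma, recall the seminorm $|\cdot|_\beta$ of Section A.1.2, and let $\langle\cdot,\cdot\rangle_\beta$ be its bilinear form. The sign of the cross term $\langle u_+,u_-\rangle_\beta$ was studied by Musina and Nazarov (2019). We need its size as $\beta\downarrow1$.

**Lemma A.6 (Truncation in Sobolev norms).** *Let $u$ be real, continuous, piecewise linear and 1-periodic.*

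*(i) If $\beta=1+\delta$ with $0<\delta\le1/24$, then $|u_+|_\beta\le e^{144\delta^2}|u|_\beta$.*

*(ii) If $1<\beta<3/2$, then the seminorms of $u_+$ and of $|u|$ are at most $\Gamma_\beta|u|_\beta$, where $\Gamma_\beta$ depends only on $\beta$.*

*Proof.* (i) Put $a=u_+$, $b=u_-$ and $\Delta_hv(x)=v(x+h)-2v(x)+v(x-h)$. Parseval's identity on $[0,1]$ gives

$$\int_0^\infty\langle\Delta_hv,\Delta_hw\rangle_{L^2}\,\frac{dh}{h^{1+2\beta}}=c_\beta\langle v,w\rangle_\beta,\qquad c_\beta=\int_0^\infty\frac{16\sin^4(\pi h)}{h^{1+2\beta}}\,dh.\tag{A.8}$$

Let $F(h)=\int_0^1a(x)\{b(x+h)+b(x-h)\}\,dx\ge0$. Since $ab=0$, expanding the differences gives

$$\langle\Delta_ha,\Delta_hb\rangle_{L^2}=F(2h)-4F(h).\tag{A.9}$$

If $a(x)b(x\pm h)>0$, then $a(x\pm h)=b(x)=0$. As $a$ and $b$ are nonnegative, this forces

$$a(x)\le\Delta_ha(x\pm h),\qquad b(x\pm h)\le\Delta_hb(x).$$

Therefore $F(h)\le2\|\Delta_ha\|_{L^2}\|\Delta_hb\|_{L^2}$. By Cauchy–Schwarz and (A.8),

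$$\int_0^\infty F(h)\,\frac{dh}{h^{1+2\beta}}\le2c_\beta|a|_\beta|b|_\beta<\infty.$$

We may thus integrate the two terms of (A.9) separately. Substituting for $2h$ in the first gives

$$\langle a,b\rangle_\beta=\frac{4^\beta-4}{c_\beta}\int_0^\infty F(h)\,\frac{dh}{h^{1+2\beta}}\le\rho\,|a|_\beta|b|_\beta,$$

where $\rho=8(4^\delta-1)\le12\delta\le1/2$. Consequently,

$$|u|_\beta^2\ge|a|_\beta^2+|b|_\beta^2-2\rho|a|_\beta|b|_\beta\ge(1-\rho^2)|a|_\beta^2.$$

The claim follows from $(1-\rho^2)^{-1/2}\le e^{\rho^2}$.

(ii) Bourdaud and Meyer (1991) and Oswald (1992) proved that

$$\big\||v|\big\|_{H^\beta(\mathbb R)}\le C(\beta)\,\|v\|_{H^\beta(\mathbb R)}$$

for real $v$ and $0<\beta<3/2$. Apply this to $v=\chi u$, where $\chi\ge0$ is smooth and compactly supported, with $\sum_{k\in\mathbb Z}\chi(\cdot+k)=1$. The norm $\|\chi u\|_{H^\beta(\mathbb R)}$ is equivalent to $\|u\|_{L^2[0,1]}+|u|_\beta$, and $|\chi u|=\chi|u|$.

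If $u$ has a zero, then $\|u\|_{L^2}\le\|u'\|_{L^2}\le2\pi|u|_\beta$, which gives the bound for $|u|$. If $u$ has no zero, then $|u|=\pm u$ and the bound is immediate. Finally, $u_+=(u+|u|)/2$. ∎
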